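# Where Boundaries Cross: Learning Deep ReLU Networks from Activation Signs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A sign trace tells a learner which ReLU units of a teacher were active on each training input. Such traces make networks of width $n$ and depth $L$ learnable at a cost of $n^{O(L)}$. Polynomial dependence on depth is cryptographically impossible in general, and the known tractable regime requires a margin. We show that the opposite of a margin also suffices. Suppose that inputs come near the places where the boundaries of four connected units cross. If the input density is smooth, the weights are nondegenerate and gradients do not explode, then random sign traces determine all hidden weights up to rescaling, and $2L$ linear programs recover them in time polynomial in dimension, width, depth and accuracy. No queries or real-valued observations of the teacher are used. The proof rests on a rigidity theorem whose error bound does not compound across layers. We verify every assumption for random residual networks under arbitrary Gaussian-smoothed inputs, at all depths up to exponential in the width. Without the crossing condition, learning is again cryptographically hard.

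## 1 Introduction

The activation pattern of a ReLU network is a very coarse record of its computation, yet it is useful supervision in practice (Heo et al., 2019). Anonymous (2027) studies its computational value in the PAC model. That paper learns from sign traces in time polynomial in the number $dn^L$ of paths, and proves that no general learner is polynomial in $L$. It also gives a polynomial-time learner under a *path margin*. Its main open question asks which other structural conditions make discrete traces efficient at every depth.

The question matters because margins exclude the most familiar input distributions. If the input has a positive density, even a first-layer gate has margin zero. One might instead learn the first layer as a collection of halfspaces, compute its outputs, and continue upward. But signs determine each halfspace only approximately, and each fit inherits the errors of the previous ones. The resulting bound loses a polynomial factor per layer, which again gives $n^{O(L)}$. We therefore ask:

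*Can random sign traces reveal a deep network in time polynomial in its depth?*

They can, for a geometric reason. The zero set of a unit bends where it meets the zero set of an earlier unit. The bend reveals the weight between them, multiplied by a ratio of two unknown local scales. Where the four units of a cycle meet, these scales cancel. Such a point constrains four weights directly, however deep they lie. Together these constraints let the learner remove its accumulated error after adding each layer. The learner never has to locate a crossing.

**Our contributions.**

- **Learning at every depth.** Under a crossing condition, signs alone give polynomial-time recovery of the hidden weights (Theorem 1). With labels, they give a proper learner (Corollary 1).
- **Rigidity.** A weight perturbation that nearly preserves the signs is, to first order, nearly a rescaling. The constant is polynomial in depth (Theorem 2).
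- **Random residual networks.** All assumptions hold with high probability for residual networks with the standard $1/\sqrt L$ scaling (Theorem 3).
- **A computational limit.** The other assumptions alone do not make learning tractable (Proposition 1).

**Related work.** We take the supervision model, and the view of a ReLU network as a linear program with gates, from Anonymous (2027). Learning at unbounded depth is known for label hierarchies (Daniely, 2026) and chains of thought (Joshi et al., 2025; Doron-Arad et al., 2026). There, each step depends only on the input and earlier *revealed* symbols. A ReLU sign depends on values that are never revealed. From labels alone, Daniely et al. (2023) learn random networks of constant depth, with an exponent that grows with the accuracy.

That bends encode weights is the idea behind the extraction methods of Rolnick & Kording (2020), Carlini et al. (2020) and Canales-Martínez et al. (2024). These use chosen queries and high-precision outputs. Boundary intersections also underlie qualitative identifiability theorems (Phuong & Lampert, 2020; Grigsby et al., 2023). Our contribution is a quantitative bound, polynomial in depth, together with an algorithm that needs only random examples.

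Our correction step is a Newton step. Revising earlier layers as later ones are added is also the theme of Allen-Zhu & Li (2023). Measuring stability by interlayer Jacobians follows Arora et al. (2018).

## 2 Setup: Sign Traces and Crossings

The teacher has input $x\in\mathbb R^d$ and $L\ge2$ layers of width $n\ge3$. Writing $t_+=\max\{t,0\}$, it computes

$$z^{(1)}=Wx,\qquad z^{(\ell+1)}=A_\ell z^{(\ell)}+C_\ell z^{(\ell)}_+,\qquad f^\star(x)=\langle a,z^{(L)}\rangle+\langle a',z^{(L)}_+\rangle. \tag{1}$$

Taking $A_\ell=0$ gives a plain ReLU network. Leaky and residual networks are also of this form. Conversely, $z=z_+-(-z)_+$ turns Equation 1 into a plain bias-free network of width $2n$, so we remain within the class of Anonymous (2027).

Indices $i,j$ range over all $nL$ units. The **sign trace** consists of the gates $s_j(x)=\mathbb 1[z_j(x)>0]$, and we put $\bar s_j=2s_j-1$. The learner sees independent pairs $(X,s(X))$ with $X\sim\mathcal D$. It does not know $\mathcal D$.

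Let $\theta=(W,(A_\ell,C_\ell)_{\ell<L})$. Given positive numbers $g_j$, the **rescaling** $\theta^g$ multiplies the weights entering unit $j$ by $g_j$ and divides those leaving it by $g_j$. It replaces $z_j$ by $g_jz_j$ and changes no sign. Recovery is therefore possible only up to rescaling.

Define the layer and transfer matrices

$$M_\ell(x)=A_\ell+C_\ell\operatorname{diag}(s^{(\ell)}(x)),\qquad T_{k,\ell}(x)=M_{k-1}(x)\cdots M_\ell(x)\quad(\ell\le k).$$

Thus $\nabla z^{(k)}=T_{k,1}W$. Let $\Lambda(x)$ be the maximum of $\|x\|$ and all $\|T_{k,\ell}(x)\|$. It measures the derivatives met in backpropagation, and can be exponentially smaller than the product of the layer norms.

**Squares.** Join every two units in consecutive layers. A *square* is the set $I$ of units on a four-cycle of this graph. It has either two units in each of two consecutive layers, or one, two and one in three consecutive layers.

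Fix a known bound $B\ge\max\{d,n,L\}$. An input $x$ is **regular for $I$** if

$$\Lambda(x)\le B,\qquad \sigma_{\min}(\nabla z_I(x))\ge 1/B,\qquad |z_j(x)|\ge 1/B\ \text{ for all } j\notin I.$$

For a matrix with $r$ rows, $\sigma_{\min}$ denotes its $r$-th singular value.

**Assumptions.** Here $c_0$ is an absolute constant fixed in Appendix B.

- **(A1) Nondegenerate weights.** All weight matrices have norm at most $B$. The matrices $W$ and $C_\ell$ have $\sigma_{\min}\ge1/B$. Every entry of $C_\ell$ has magnitude at least $1/B$.
- **(A2) Smooth inputs.** $\mathcal D$ has a positive density $\pi$ with $\|\nabla\log\pi(x)\|\le B(1+\|x\|)$.
- **(A3) No exploding gradients.** $\mathbb E\,\Lambda(X)^{c_0}\le B^{c_0}$.
- **(A4) Crossings.** For every square $I$ and every $0<t\le1/B$,
$$\Pr[\,X\text{ is regular for }I\text{ and }\|z_I(X)\|\le t\,]\ge t^4/B.$$

The structural condition is (A4). It asks that the four preactivations have a noticeable joint density at zero, coming from inputs where their boundaries meet transversally. Assumption (A2) holds with polynomial $B$ for any polynomially bounded distribution after adding Gaussian noise of inverse-polynomial variance.

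**Conventions.** Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_\infty$ is the largest absolute entry. We assume that $B$ exceeds a large absolute constant. We write $u\lesssim v$ if $u\le B^cv$ for an absolute constant $c$. In particular, $c$ never depends on $L$. Arithmetic is exact, and the cost of a linear program includes the encoding length of its data.

## 3 What the Signs Reveal

### 3.1 Learning at every depth

**Theorem 1 (Recovery from signs).** *Assume (A1)–(A4). For every $\varepsilon,\delta\in(0,1)$, there is a learner that uses only pairs $(X,s(X))$ and has sample complexity and running time $\operatorname{poly}(B,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$, it returns weights $\widehat\theta$ such that $\|\widehat\theta^{\,g}-\theta\|_\infty\le\varepsilon$ for some rescaling $g$.*

**Corollary 1 (Proper learning).** *Suppose also that $\|a\|,\|a'\|\le B$ and $\Pr[\min_j|z_j(X)|\le\gamma]\le\varepsilon/2$. From signs and labels, one can find in time $\operatorname{poly}(B,1/\gamma,1/\varepsilon,1/\delta)$ a network of the teacher's architecture that, with probability at least $1-\delta$, satisfies*

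$$\Pr_X\big[\,\widehat s(X)\ne s(X)\ \text{ or }\ |\widehat f(X)-f^\star(X)|>\varepsilon\,\big]\le\varepsilon .$$

*This network receives only the input at test time.*

The extra condition is anti-concentration. It holds with inverse-polynomial $\gamma$ whenever the preactivations have polynomially bounded densities. Both statements are proved in Appendix B.

### 3.2 Rigidity

Let $F_j(x,s;\theta')$ be the preactivation of unit $j$ under weights $\theta'$ when all gates are frozen to $s$. It is a polynomial in $\theta'$. For a perturbation $\Xi=(\dot W,(\dot A_\ell,\dot C_\ell)_\ell)$, put

$$\dot z_j(x)=\tfrac{d}{dh}F_j(x,s(x);\theta+h\Xi)\big|_{h=0}.$$

The infinitesimal rescalings are $\Gamma(\mu)=\frac{d}{dh}\theta^{\exp(h\mu)}\big|_{h=0}$. Explicitly, $\Gamma(\mu)$ multiplies row $j$ of $W$ by $\mu_j$, and each weight from unit $i$ to unit $j$ by $\mu_j-\mu_i$. It gives $\dot z_j=\mu_jz_j$.

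**Theorem 2 (Rigidity).** *Assume (A1), (A2) and (A4). Let $\Xi$ perturb the weights entering the first $k$ layers, and let $\nu,\zeta\ge0$. Suppose that, with probability at least $1-\zeta$,*

$$\bar s_j(X)\,\dot z_j(X)\ge-\nu\qquad\text{for all units $j$ in the first $k$ layers.} \tag{2}$$

*Then some $\mu$ satisfies $\|\Xi-\Gamma(\mu)\|_\infty\lesssim\nu+\zeta\|\Xi\|_\infty$ on those layers.*

*Proof sketch.* Equation 2 forces $\dot z_j$ to nearly vanish on the boundary of unit $j$. Near a crossing, comparing the two sides of a bend gives $\dot C_{ji}/C_{ji}\approx\lambda_j-\lambda_i$. The numbers $\lambda$ depend on the crossing, but they cancel around the square. This determines $\dot C$ up to a rescaling. Bends between units two layers apart then determine $\dot A_{\ell+1}C_\ell$, and hence $\dot A_{\ell+1}$. No step inducts on depth. The full proof is in Appendix A.

### 3.3 The learner

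The learner has stages $k=1,\dots,L$. Each stage solves two linear feasibility problems on fresh batches. The tolerances are fixed in Appendix B.

**Extend.** Let $\widehat\phi$ consist of the layer-$(k-1)$ values $F_i(x,s;\widehat\theta)$ and $s_iF_i(x,s;\widehat\theta)$. For $k=1$, let $\widehat\phi=x$. For each unit $j$ of layer $k$, find incoming weights $u_j$ with

$$\|u_j\|_\infty\le H,\qquad \bar s_j\langle u_j,\widehat\phi\rangle\ge-\nu_1\ \text{ on the batch},\qquad \big|\operatorname{mean}\big(\bar s_j\langle u_j,\widehat\phi\rangle\big)-1\big|\le\nu_1. \tag{3}$$

Append these rows to $\widehat\theta$.

**Correct.** Find a change $\Delta$ to all $k$ layers such that, on the batch and for all their units,

$$\|\Delta\|_\infty\le\rho,\qquad \bar s_j\big(F_j(x,s;\widehat\theta)+\langle\nabla_\theta F_j(x,s;\widehat\theta),\Delta\rangle\big)\ge-\nu_2. \tag{4}$$

Replace $\widehat\theta$ by $\widehat\theta+\Delta$.

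Extension increases an error $\eta$ to $\rho\lesssim\eta$. By Theorem 2, correction reduces it to $\lesssim\rho^2$. For a suitable inverse polynomial $\eta$, this is again below $\eta$. One tolerance therefore serves at every depth.

## 4 A Tractable Random Regime and Computational Limitations

Consider a residual network of width $d$ with

$$x_0=x,\qquad z^{(\ell)}=W_\ell x_{\ell-1},\qquad x_\ell=x_{\ell-1}+V_\ell z^{(\ell)}_+, \tag{5}$$

and a unit-norm linear readout of $x_L$. The entries of $W_\ell$ are $N(0,1/d)$ and those of $V_\ell$ are $N(0,\beta^2/(dL))$, all independent. This is the usual scaling for very deep residual networks (Hayou et al., 2021). It has the form of Equation 1 with $A_\ell=W_{\ell+1}W_\ell^{-1}$ and $C_\ell=W_{\ell+1}V_\ell$.

**Theorem 3 (Random residual networks).** *For all $\beta,b>0$ there are $c,C>0$ such that the following holds whenever $\log(dL/\delta)\le cd$. Let $X=X_0+G$, where $G\sim N(0,I_d)$ is independent of $X_0$, and $X_0$ has any fixed distribution on the ball of radius $b\sqrt d$. With probability at least $1-\delta$ over the weights, (A1)–(A4) hold with $B=(dL/\delta)^C$.*

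*Moreover, for every $\varepsilon\in(0,1)$, the conclusions of Theorem 1 and Corollary 1 are achieved in time $\operatorname{poly}(d,L,1/\varepsilon,1/\delta)$, with probability at least $1-3\delta$ over the weights and the sample.*

*Proof sketch.* Restrict the input to a slice spanned by the four rows that define a square. On this slice the skip connection dominates, and Brouwer's theorem gives a common zero. A volume argument shows that no fifth unit nearly vanishes there. The full proof is in Appendix C.

The crossing condition cannot simply be dropped.

**Proposition 1 (Hardness without crossings).** *Under the cryptographic assumptions of Kearns & Valiant (1994), no $\operatorname{poly}(B)$-time learner can use sign traces to predict a designated last-layer sign, with error $1/10$ and confidence $9/10$, for all instances satisfying (A1)–(A3).*

Appendix D proves this by perturbing the hard networks of Anonymous (2027).

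## 5 Conclusion and Future Work

Sign traces support polynomial-time learning at every depth when the data visit the crossings of the teacher's boundaries. This gives an answer to the question of Anonymous (2027) that applies to continuous inputs and to typical deep residual networks. The condition is sufficient, and we do not claim that it characterizes tractability. Our polynomial exponents are large and unoptimized. Biases, sparse connectivity, expanding layers and attention routes remain to be treated.

# Appendix

## A Rigidity: Proofs

### A.1 The network near a crossing

**Lemma 1 (Local form).** *Suppose the weight matrices have norm at most $B$, and let $x^\circ$ be regular for a square $I$. Freeze the gates outside $I$ at their values on $x^\circ$. For all sixteen settings of $s_I$, the transfer matrices have norm $\lesssim1$, we have $\sigma_{\min}(\nabla z_I)\gtrsim1$, and*

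$$z_I=Px+K\operatorname{diag}(s_I)z_I. \tag{6}$$

*The matrices $P,K$ do not depend on $s_I$. They satisfy $\|P\|,\|K\|\lesssim1$ and $\sigma_{\min}(P)\gtrsim1$. The teacher's actual gates outside $I$ are constant on a ball of radius $\gtrsim1$ about $x^\circ$.*

*Proof.* Changing $s_I$ affects at most three layer matrices. Each new transfer matrix is thus a product of at most four old transfer matrices and three layer matrices, so its norm is at most $8B^7$.

Let $D_\ell$ be the diagonal matrix of frozen gates in layer $\ell$, with those in $I$ set to zero. Regard the four quantities $s_iz_i$ as extra inputs to the linear network with gates $D_\ell$. This gives Equation 6. For $i$ in layer $\ell$,

$$K_{ji}=\begin{cases}(C_\ell)_{ji}&j\text{ in layer }\ell+1,\\ \big((A_{\ell+1}+C_{\ell+1}D_{\ell+1})C_\ell\big)_{ji}&j\text{ in layer }\ell+2,\\ 0&\text{otherwise.}\end{cases} \tag{7}$$

Hence $\|K\|\lesssim1$ and $(K\operatorname{diag}(s_I))^3=0$. The matrix $\mathrm{Id}-K\operatorname{diag}(s_I)$ and its inverse therefore have norm $\lesssim1$. The identity $P=(\mathrm{Id}-K\operatorname{diag}(s_I))\nabla z_I$ transfers the bounds at $x^\circ$ to $P$, and then to every setting of $s_I$.

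Finally, move along a segment from $x^\circ$. Until a gate outside $I$ changes, every preactivation has derivative $\lesssim1$. The units outside $I$ start at distance at least $1/B$ from zero, which proves the last claim. ∎

Let $p_j$ be row $j$ of $P$. With gates frozen, Equation 6 is an identity in the weights. Differentiating it along $\Xi$ gives

$$\dot z_j=\langle\dot p_j,x\rangle+\sum_{i\in I}s_i\big(\dot K_{ji}z_i+K_{ji}\dot z_i\big). \tag{8}$$

For the rest of Appendix A, write $u\approx v$ when $\|u-v\|\lesssim\nu+\zeta\|\Xi\|_\infty$. The right side always refers to the original perturbation.

**Lemma 2 (Local relations).** *Under the hypotheses of Theorem 2, every square $I$ has a regular input $x^\circ$ and numbers $\lambda_j$ such that*

$$\dot p_j\approx\lambda_jp_j,\qquad \dot K_{ji}\approx(\lambda_j-\lambda_i)K_{ji} \tag{9}$$

*for all $i,j\in I$ in the first $k$ layers.*

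*Proof.* Call an input *violating* if Equation 2 fails there.

**Choosing a center.** Choose $\tau\gtrsim1$ with $\tau\le B^{-4}$ and with $\tau B$ smaller than the radius in Lemma 1. Put $t=\tau B^{-c}$ for a large absolute constant $c$. Let $E$ be the event in (A4) for this $t$, so $\Pr[E]\gtrsim1$.

Let $G$ be an independent standard Gaussian vector. By (A2), $\pi(x)\le2\pi(x+\tau G)$ whenever $\|x\|,\|G\|\le B$. Consequently,

$$\Pr[X\in E,\ \|G\|\le B,\ X+\tau G\text{ is violating}]\le2\zeta.$$

Averaging gives $x^\circ\in E$ with

$$\Pr_G[\|G\|\le B,\ x^\circ+\tau G\text{ is violating}]\lesssim\zeta. \tag{10}$$

**Coordinates.** Put $x=x^\circ+\tau G$. Split $G=G_\parallel+G_\perp$ along the row space of $P$ and its complement. Let $z\in\mathbb R^4$ solve $z-Kz_+=Px$. Then $z=z_I(x)$ whenever $\|G\|\le B$, and $z$ is independent of $G_\perp$.

Since $K$ is strictly triangular, $z\mapsto z-Kz_+$ is a volume-preserving bijection. If $z\in[-t,t]^4$, then $\|Px-Px^\circ\|\lesssim t$ with an exponent independent of $c$. Hence $\|G_\parallel\|\le1$ once $c$ is large. It follows that $z$ has density $\gtrsim1$ throughout this cube.

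**Vanishing on facets.** Fix $j\in I$ in the first $k$ layers, and fix the signs of the other three coordinates of $z$. Then $\dot z_j$ is a linear function of $x$ that does not depend on $s_j$. Its norm is $\lesssim\|\Xi\|_\infty$, because the product rule gives at most $L$ terms, each containing at most two transfer matrices.

The point $x$ is a $B^{O(1)}$-Lipschitz function of $(z,G_\perp)$, and it is affine on the facet $z_j=0$. Hence

$$\big|\dot z_j-q(z_{I\setminus j},G_\perp)\big|\lesssim\|\Xi\|_\infty|z_j|,$$

where the affine function $q$ is the restriction of $\dot z_j$ to that facet.

Take $z_{I\setminus j}$ uniform on the chosen orthant of $[-t,t]^3$, and let $Q$ be the $L_2$ norm of $q$. For affine functions of these variables and $G_\perp$, the $L_4$ norm is at most an absolute constant times the $L_2$ norm. By the Paley–Zygmund inequality, $|q|\ge Q/2$ with probability at least an absolute constant. This remains true after also requiring $\|G_\perp\|\le B/2$, which fails with probability at most $4/B$.

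On this event, the input is violating whenever $z_j\in[-t,t]$ has sign opposite to $q$ and $B^{O(1)}\|\Xi\|_\infty|z_j|<Q/2-\nu$. Since $Q\lesssim\|\Xi\|_\infty$, the probability in Equation 10 is $\gtrsim(Q/2-\nu)_+/\|\Xi\|_\infty$. Therefore $Q\approx0$. As $t\gtrsim1$, the coefficient vector of $q$ is also $\approx0$.

**Comparing facets.** First switch the other three units off. On this facet $z=Px$ and $q=\langle\dot p_j,x\rangle$. The variables $(z_{I\setminus j},G_\perp)$ are affine coordinates on the hyperplane $p_j^\perp$, and a unit step in it changes them by $\lesssim1$. So the component of $\dot p_j$ orthogonal to $p_j$ is $\approx0$. This defines $\lambda_j$ and proves the first relation.

Next switch on a single unit $i$ from an earlier layer than $j$. On the facet $z_j=0$ we have $\langle p_i,x\rangle=z_i$ and $\langle p_j,x\rangle=-K_{ji}z_i$. At $G_\perp=0$, where $\|x\|\lesssim1$, Equation 8 gives

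$$0\approx q=\langle\dot p_j,x\rangle+\dot K_{ji}z_i+K_{ji}\langle\dot p_i,x\rangle\approx\big(\dot K_{ji}-(\lambda_j-\lambda_i)K_{ji}\big)z_i.$$

Taking $z_i=t$ proves the second relation. If $i$ is not in an earlier layer, both of its sides are zero. ∎

### A.2 Proof of Theorem 2

For a first-layer unit $j$, the vector $p_j$ is row $j$ of $W$. Lemma 2 therefore settles the case $k=1$.

Let $k\ge2$, and consider only squares within the first $k$ layers. The perturbation $\Gamma(\mu)$ satisfies Equation 9 exactly, with $\lambda=\mu$. We may thus subtract any $\Gamma(\mu)$ from $\Xi$ and retain Equation 9 with the same errors. We use nothing else about $\Xi$.

**The matrices $C_\ell$.** For an edge from $i$ in layer $\ell$ to $j$ in layer $\ell+1$, put $\omega_{ji}=(\dot C_\ell)_{ji}/(C_\ell)_{ji}$. By (A1) and Equations 7 and 9, every square containing this edge has $\omega_{ji}\approx\lambda_j-\lambda_i$. So if $\omega\approx0$ on three edges of a square, then $\omega\approx0$ on the fourth.

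Choose a reference unit $o_\ell$ in each layer. Take all edges leaving reference units, together with all edges entering $o_2$. These form a spanning tree. Subtracting $\Gamma(\mu)$ subtracts $\mu_j-\mu_i$ from $\omega_{ji}$, so we can make $\omega$ exactly zero on this tree.

For $\ell\ge2$ and $i\ne o_\ell$ in layer $\ell$, the square $\{o_{\ell-1},o_\ell,i,o_{\ell+1}\}$ has three tree edges. Hence $\omega\approx0$ on the edge from $i$ to $o_{\ell+1}$. Every remaining edge, from $i$ to $j$, is the fourth edge of the square $\{o_\ell,i,o_{\ell+1},j\}$. Each edge has required at most two squares, regardless of its depth. Thus $\dot C_\ell\approx0$ for all $\ell<k$. Within each square, the four numbers $\lambda_j$ now agree up to $\approx$.

**The matrices $A_\ell$ for $\ell\ge2$.** Any $i$ in layer $\ell-1$ and $j$ in layer $\ell+1$ lie in a common square. There $\dot K_{ji}\approx0$. Differentiating Equation 7 and using $\dot C\approx0$ gives $(\dot A_\ell C_{\ell-1})_{ji}\approx0$. By (A1), $\dot A_\ell\approx0$.

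**The matrices $W$ and $A_1$.** In a square within layers 1 and 2, both first-layer rows satisfy $\dot W_i\approx\lambda W_i$, where $\lambda$ is the square's common value. Since $\|W_i\|\ge1/B$, squares that share a first-layer unit have approximately the same value. Any two of these squares are linked through a third. Subtracting a multiple of $\Gamma(\mathbf 1)$, which changes only $\dot W$, therefore makes all these values $\approx0$.

Now $\dot W\approx0$, and $\dot p_j\approx0$ for each $j$ in layer 2. The vector $p_j$ is row $j$ of $(A_1+C_1D_1)W$. Hence $\dot A_1W\approx0$, and (A1) gives $\dot A_1\approx0$. ∎

## B The Learner: Proofs

**Lemma 3 (Smoothness in the weights).** *Suppose the weights $\theta$ have norm $\lesssim1$ and $\Lambda(x)\lesssim1$. Within some distance $\gtrsim1$ of $\theta$, the map $F(x,s(x);\cdot)$ and its first two derivatives are $\lesssim1$.*

*Proof.* Mark the perturbed matrices by primes. Telescoping gives

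$$T'_{k,\ell}-T_{k,\ell}=\sum_{r=\ell}^{k-1}T_{k,r+1}(M'_r-M_r)T'_{r,\ell}.$$

If $L\max\|T\|\max\|M'-M\|\le1/2$, this implies $\max\|T'\|\le2\max\|T\|$. A first or second directional derivative is a sum of at most $L^2$ products. Each product has a bounded number of factors, which are transfer matrices, perturbations, $W'$ or $x$. ∎

### B.1 Proof of Theorem 1

Replace $B$ by $(B/(\varepsilon\delta))^2$. The assumptions persist, and Markov's inequality now gives $\Pr[\Lambda(X)>B]\le B^{-c_0/2}$. It suffices to achieve accuracy and failure probability $1/B$. Call $x$ *tame* if $\Lambda(x)\le B$.

Put $\eta=B^{-\kappa}$, where $\kappa$ is a large absolute constant. No exponent hidden in $\lesssim$ will depend on $\kappa$. Each batch has $\lceil\eta^{-3}\rceil$ examples. We choose $c_0$ after $\kappa$, large enough that the probability of a non-tame input is at most $\eta^4$.

**Sampling events.** With probability at least $1-1/B$, the following all hold.

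1. Every training input is tame.
2. For each program, every feasible solution satisfies all its sign inequalities on a fresh example, except with probability $\eta^2$.
3. The mean $m_j$ of $|z_j|$ on the batch that introduces unit $j$ lies in $[B^{-7},B^3]$.

The first is a union bound. For the second, condition on the earlier batches. Each of the at most $B^2$ inequalities is then a halfspace in a fixed feature vector of dimension at most $B^4$, and the realizable VC bound applies (Blumer et al., 1989).

For the third, tame inputs have $|z_j|\le B^3$. Applying (A4) to a square that avoids $j$ gives $\Pr[|z_j|\ge1/B]\ge B^{-5}$, and a Chernoff bound gives the lower limit.

**Invariant.** We show that after stage $k$ there is a rescaling $g$ such that, on the first $k$ layers,

$$\|\widehat\theta-\theta^g\|_\infty\le\eta,\qquad |\log(g_jm_j)|\le k/L. \tag{11}$$

The second condition keeps $g_j$ in $[B^{-4},B^8]$. Hence $\theta^g$ satisfies our assumptions with $B$ replaced by one fixed power of $B$. Theorem 2 and Lemma 3 thus apply to $\theta^g$ with the same exponents at every stage. Below, $\Gamma$ and $\dot z$ are taken at $\theta^g$.

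We will also use the following bound, on any initial set of layers:

$$\|\mu\|_\infty\lesssim\|\Gamma(\mu)\|_\infty. \tag{12}$$

Indeed, the rows of $W$ control $\mu$ on layer 1, and the entries of $C_\ell$ control its differences along edges. These differences add over at most $L$ layers.

**Extension.** Assume the invariant for $k-1$, and set $g_j=1/m_j$ on layer $k$. Let $\phi$ be the feature vector of $\theta^g$, and let $u_j^\star$ be its row for unit $j$. On tame inputs, $\|\widehat\phi-\phi\|\lesssim\eta$. Also $\bar s_j\langle u_j^\star,\phi\rangle=|z_j|/m_j$, which has batch mean one. So $u_j^\star$ is feasible in Equation 3 for suitable fixed $H\lesssim1$ and $\nu_1\lesssim\eta$.

Take any feasible rows $u_j$. Let $\Xi$ equal these rows on layer $k$ and zero on earlier layers. Then $\dot z_j=\langle u_j,\phi\rangle$ on layer $k$, and $\dot z=0$ before it. Equation 2 holds with $\nu\lesssim\eta$ and $\zeta=2\eta^2$. Theorem 2 gives $\|\Xi-\Gamma(\mu)\|_\infty\lesssim\eta$ for some $\mu$.

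By Equation 12, $|\mu_i|\lesssim\eta$ on the earlier layers. Hence $\|u_j-\mu_ju_j^\star\|\lesssim\eta$. The mean constraint in Equation 3 then gives $|\mu_j-1|\lesssim\eta$. After extension we therefore have $\|\widehat\theta-\theta^g\|_\infty\le\rho$ for a fixed $\rho$ with $\eta\le\rho\lesssim\eta$.

**Correction.** By Lemma 3 and Taylor's theorem, $\Delta=\theta^g-\widehat\theta$ is feasible in Equation 4 for a fixed $\nu_2\lesssim\rho^2$. Take any feasible $\Delta$ and put $\Xi=\widehat\theta+\Delta-\theta^g$, so $\|\Xi\|_\infty\le2\rho$.

Expand $F(\widehat\theta+\Delta)$ once about $\widehat\theta$ and once about $\theta^g$. On tame inputs this gives

$$\big|F_j(\widehat\theta)+\langle\nabla_\theta F_j(\widehat\theta),\Delta\rangle-(g_jz_j+\dot z_j)\big|\lesssim\rho^2.$$

The quantity $g_jz_j+\dot z_j$ is the derivative along $\Gamma(\mathbf 1)+\Xi$. That perturbation has norm $\lesssim1$ and satisfies Equation 2 with $\nu\lesssim\rho^2$ and $\zeta=2\eta^2$. By Theorem 2 and the linearity of $\Gamma$, some $\mu$ has $\|\Xi-\Gamma(\mu)\|_\infty\lesssim\rho^2$. Equation 12 gives $\|\mu\|_\infty\lesssim\rho$.

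Put $g'_j=g_je^{\mu_j}$. Since $\|\theta^{g'}-\theta^g-\Gamma(\mu)\|_\infty\lesssim\|\mu\|_\infty^2$, we obtain

$$\|\widehat\theta+\Delta-\theta^{g'}\|_\infty\lesssim\eta^2,\qquad\|\mu\|_\infty\lesssim\eta.$$

For large $\kappa$, these are at most $\eta/2$ and $1/L$. We may round the new weights to within $\eta/2$, which keeps their encodings short. This restores Equation 11.

After stage $L$, undoing the rescaling increases the error by at most a factor $B^{12}$. The learner has solved $2L$ linear programs of polynomial size. ∎

### B.2 Proof of Corollary 1

Enlarge $B$ so that $B\ge1/\gamma$, and run the learner above. On a tame input, $|F_j(x,s(x);\widehat\theta)-g_jz_j(x)|\lesssim\eta$. If also $\min_j|z_j(x)|>\gamma$, these values have the teacher's signs. By induction over layers, they are then the values of the student's own forward pass.

On a fresh batch, find readout weights that fit every label to within $\varepsilon$ from the frozen-gate features of layer $L$. This is a linear program, and the rescaled true readout is feasible. By the VC bound, the fit holds on a new input except with probability $\varepsilon/4$. Adding the inputs that are not tame or have a preactivation within $\gamma$ of zero gives total error probability at most $\varepsilon$. ∎

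## C Random Residual Networks: Proof of Theorem 3

In this appendix, $c$ and $C$ denote constants that depend only on $\beta,b$ and may change between lines. Let $q$ be the least even integer above $\max\{36,c_0,10\log(dL/\delta)\}$. By the hypothesis, $d$ is large and $q/d$ is as small a constant as we need.

**Weights and inputs.** For a square $I$, let $W_I$ be the $4\times d$ matrix formed by the rows $w_j$, $j\in I$, of the matrices $W_\ell$. We use two facts about standard Gaussian matrices.

- For an $r\times d$ matrix with $r\le d$, all singular values are within $\sqrt r+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001).
- For a $d\times d$ matrix, $\Pr[\sigma_{\min}\le t]\le2.35\,t\sqrt d$ (Sankar et al., 2006).

Let $\mathcal W$ be the event that $\|W_\ell\|\le3$ and $\|W_\ell^{-1}\|\le e^q$ for all $\ell$, and that every $W_I$ has singular values in $[1/2,2]$. There are at most $2d^4L$ squares, so $\mathcal W$ fails with probability at most $\delta/4$. All failure events below are intersected with $\mathcal W$.

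The same facts apply to the $V_\ell$. Given the $W_\ell$, each entry of $C_\ell$ is Gaussian with standard deviation at least $c/\sqrt{dL}$. Thus (A1) holds with $B=e^{Cq}$, except with probability $\delta/4$. Assumption (A2) follows from $\nabla\log\pi(x)=\mathbb E[X_0\mid X=x]-x$.

**Moments.** Fix the $W_\ell$ and an input. Let $y_\ell$ denote either the stream $x_\ell$ or a tangent vector propagated from any layer. Given the past, its next increment is $N(0,vI_d)$ with $v\le9\beta^2\|y_{\ell-1}\|^2/(dL)$.

Let $r\le d$ be even. Split the increment along $y_{\ell-1}$ and its orthogonal complement. Gaussian hypercontractivity gives $\|\alpha+N(0,v)\|_{L_r}^2\le\alpha^2+(r-1)v$, and $\|\chi^2_{d-1}\|_{L_{r/2}}\le d+r$. Conditionally on the past,

$$\big\|\,\|y_\ell\|^2\big\|_{L_{r/2}}\le\|y_{\ell-1}\|^2+v(d+2r)\le(1+27\beta^2/L)\|y_{\ell-1}\|^2.$$

So the $L_r$ norm of $y_\ell$ is at most $C$ times its initial norm. The matrix $T_{k,\ell}$ is a stream Jacobian multiplied by $W_k$ and $W_\ell^{-1}$. Hence $\|\Lambda(x)\|_{L_r}\le e^{Cq}+\|x\|$. Markov's inequality gives (A3) with $B=e^{Cq}$, except with probability $\delta/4$.

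Let $h_j(x)=z_j(x)-\langle w_j,x\rangle$ be the contribution of the residual branches to unit $j$. Both $h_j$ and its directional derivatives are sums of conditionally Gaussian martingale increments. Such a martingale embeds in a continuous one. Its $L_r$ norm is therefore at most $2\sqrt r$ times that of the square root of its total conditional variance (Carlen & Krée, 1991). For $\|x\|\le C\sqrt d$ and a unit vector $\xi$, this gives

$$\|h_j(x)\|_{L_r}\le C\sqrt r,\qquad\|\partial_\xi h_j(x)\|_{L_r}\le C\sqrt{r/d}. \tag{13}$$

**A common zero.** Fix a square $I$, and let $E$ be the row space of $W_I$. Write $X=x^b+u$, where $u$ is the projection of $G$ onto $E$. Given the weights and the base point $x^b$, the vector $u$ is standard Gaussian on $E$. Except with probability $Ce^{-q}$,

$$\|x^b\|\le C\sqrt d,\qquad\|W_Ix^b\|=\|W_IX_0\|\le C\sqrt q.$$

Put $R=C_1\sqrt q\le\sqrt d$, and let $U\subset E$ be the ball of radius $2R$. View all functions as functions of $u\in U$. Write $[f]$ for the $L_q$ norm under the uniform distribution on $U$. Morrey's inequality in dimension four, with exponent $36\le q$, states that

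$$|f(u)-f(u')|\le CR^{1/9}[\nabla f]\,\|u-u'\|^{8/9},\qquad\sup_U|f|\le[f]+CR\,[\nabla f].$$

Apply Fubini's theorem and Markov's inequality to Equation 13 with $r=q$. Except with probability $2dLe^{-q}$, every unit has $[h_j]\le C\sqrt q$ and $[\nabla h_j]\le C\sqrt{q/d}$. Then $\sup_U|h_j|\le C\sqrt q$, with $C$ independent of $C_1$. Also, every $z_j$ is $8/9$-Hölder on $U$ with constant $CR$.

For large $C_1$, the continuous map $u\mapsto-(W_I|_E)^{-1}(W_Ix^b+h_I(u))$ sends the ball of radius $R$ into itself. By Brouwer's theorem it has a fixed point $u^\star$, and $z_I(u^\star)=0$.

**No fifth unit.** We first bound the probability, over the weights and $X$, that five given units are all small. The function $\|x\|^{2-d}$ is superharmonic and the stream increments are isotropic. Hence $\|x_\ell\|^{2-d}$ is a nonnegative supermartingale, and

$$\Pr\big[\min_\ell\|x_\ell\|\le\|X\|/2\big]\le2^{2-d}.$$

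Also $\|X\|\ge\sqrt d/2$, except with probability $e^{-cd}$. Given the earlier layers, the coordinates of $z^{(\ell)}$ are independent $N(0,\|x_{\ell-1}\|^2/d)$. Conditioning successively, any five distinct units satisfy

$$\Pr[\text{all five lie in }[-3\gamma,3\gamma]]\le C\gamma^5+e^{-cd}. \tag{14}$$

Put $\gamma=e^{-C_2q}$. Let $U^\star$ be the ball about $u^\star$ of radius $(\gamma/(CR))^{9/8}$. On $U^\star$, every unit stays within $\gamma$ of its value at $u^\star$. The Gaussian measure of $U^\star$ is at least $\gamma^{9/2}e^{-Cq}$, with $C$ independent of $C_2$.

If $|z_j(u^\star)|\le2\gamma$ for some given $j\notin I$, the event in Equation 14 holds for $I\cup\{j\}$ throughout $U^\star$. Over the weights and $x^b$, this therefore has probability at most

$$e^{Cq}\gamma^{-9/2}(C\gamma^5+e^{-cd})\le e^{-q},$$

when $C_2$ is large and $q/d$ is small. So, except with probability $dLe^{-q}$, all units outside $I$ have magnitude at least $\gamma$ throughout $U^\star$.

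**Regularity.** Call $u\in U$ *bad* if $\|\nabla h_I(u)\|>1/4$ or $\Lambda(u)>e^{C_3q}$. Apply Equation 13 with $r$ a small constant multiple of $d$, together with the moment bound on $\Lambda$. A fixed $u$ is then bad with probability at most $e^{-cd}+e^{(C-C_3)q}$. For large $C_3$ and small $q/d$, Markov's inequality shows that the bad set has smaller volume than $U^\star$, except with probability $e^{-q}$.

In that case $U^\star$ contains a point that is not bad. There $\sigma_{\min}(\nabla z_I)\ge1/4$. The other points of $U^\star$ differ from it only in the gates of $I$. By Lemma 1, they are all regular with $B=e^{Cq}$, and $z_I$ is $e^{Cq}$-Lipschitz on $U^\star$. Since $z_I(u^\star)=0$, for all $t\le1$,

$$\Pr_u[\,X\text{ is regular for }I,\ \|z_I(X)\|\le t\,]\ge t^4e^{-Cq}. \tag{15}$$

**Conclusion.** For a fixed square, the failure probabilities over the weights and $x^b$ sum to at most $CdLe^{-q}$. Apply Markov's inequality and a union bound over squares. Except with probability $Cd^5L^2e^{-q}\le\delta/4$ over the weights, every square satisfies Equation 15 for at least half of its base points. This proves (A4) with $B=e^{Cq}$.

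It remains to check the conditions of Corollary 1. The readout norms are at most $e^{Cq}$. Since $\|x\|^{-1}$ is also superharmonic, $\mathbb E\|x_\ell\|^{-1}\le\mathbb E\|X\|^{-1}\le C/\sqrt d$. Thus $\Pr[|z_j|\le t]\le Ct$ over the weights and the input. By Markov's inequality, the anti-concentration condition holds with threshold $c\varepsilon\delta/(dL)$, except with probability $\delta$. ∎

## D Hardness: Proof of Proposition 1

Kearns & Valiant (1994) show that polynomial-size acyclic automata on $\{0,1\}^T$ cannot be weakly learned in polynomial time with any efficiently evaluable hypothesis. Their result assumes, for example, that RSA is hard to invert.

Anonymous (2027, Appendix F.2) simulates such an automaton by a plain bias-free ReLU network of polynomial size. On the encoded Boolean inputs, every preactivation has magnitude at least one, and every sign is a known function of the input. One unit in each layer carries the constant input $1$.

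Append a layer whose designated unit computes twice the automaton's output minus this constant. Pad all layers to a common width $n$ with units of preactivation $-1$, and pad the input with zeros to dimension $n$.

The transfer matrices on these inputs have polynomial norm. The units carrying the input are copied unchanged. They feed the state through polynomial weights at each of $T$ steps. Products of the transition matrices have a single $1$ in each column, so these contributions only add.

Now add independent Gaussian noise of small inverse-polynomial variance to the entries of $W$ and $C_\ell$. With positive probability, (A1) holds for a polynomial $B$ and the perturbation is small enough for Lemma 3 to preserve every sign with magnitude at least $1/2$. Fix such weights.

Add Gaussian noise of inverse-polynomial variance to the input as well, which gives (A2). For any prescribed polynomial $Q(T)$, a small enough such variance preserves all signs except with probability $e^{-Q(T)}$. Transfer matrices always have norm at most $\operatorname{poly}(T)^L$, so a large enough $Q$ also gives (A3).

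Given a labeled example of the automaton, we can add the input noise and write down the whole sign trace. The designated sign is the label, and all other signs are known functions of the Boolean input. This simulates the learner's data up to exponentially small total variation distance. Evaluating its hypothesis on a noisy encoding of a new string would weakly learn the automaton, which is a contradiction. ∎
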